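# Exact conditions for the admissibility of Horvitz–Thompson and other unbiased estimators under network interference

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Karwa and Airoldi state that the Horvitz–Thompson (H-T) estimator of a network causal effect is inadmissible whenever the two treatment–exposure counts are random. We show that this statement is false and replace it by necessary and sufficient conditions. For arbitrary designs our criterion concerns linear competitors. For exchangeable designs it reduces, under a mild support condition, to two explicit conditions on the moments of the counts, and it holds against all estimators. For Bernoulli and completely randomized designs with binary exposure, we find the graphs and contrasts for which admissibility can occur. In a large completely randomized experiment on pairs, the H-T estimator of the total effect is admissible exactly when the smaller arm has less than about 9.18% of the units.

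We then treat all unbiased estimators at once. For every design and exposure mapping, we give a necessary and sufficient condition for some unbiased estimator to be admissible among all estimators, and we construct a linear one whenever the condition holds. Under Bernoulli randomization with binary exposure, such an estimator must use outcomes at exposures that do not appear in the estimand.

**Keywords and phrases:** admissibility; causal inference; network interference; Horvitz–Thompson estimator; unbiasedness; complete randomization.

## 1. Introduction, Summary and Related work

### *1.1. Motivation*

Under interference, an experimenter assigns treatments but controls exposures only indirectly. The numbers of units in the two conditions being compared are therefore usually random. This raises three questions: (a) for which designs can the H-T estimator be uniformly improved in mean squared error (MSE); (b) when does it withstand nonlinear competitors as well as linear ones; and (c) when it can be improved, is some other unbiased estimator admissible?

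Karwa and Airoldi (2023), henceforth KA, propose an answer to (a). Their Theorem 4.1 asserts inadmissibility when both counts are random, and their Theorem 4.2 gives admissibility among linear estimators when both are fixed. They leave admissibility among all estimators open.

The first assertion needs correction. Under complete randomization, compare exposed treated units with unexposed treated units. Both counts are typically random, but their sum is fixed, and the H-T estimator is admissible. The argument in KA requires a linear relation between the counts to hold for all choices of coefficients, although one choice is enough to make the variance vanish. Requiring the total count to be random does not repair the statement, as Theorem 4.3 below shows.

### *1.2. Summary of contributions*

1. *Arbitrary designs:* Theorem 4.1 gives a valid hypothesis for the shrinkage argument, a semidefinite condition for admissibility among all estimators, and an exact criterion for the linear class.
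2. *Exchangeable designs:* Theorem 4.2 characterizes admissibility among all estimators through the means and covariance of the two counts.
3. *Bernoulli and complete randomization:* Theorem 4.3 treats all six contrasts of the binary exposure model. For the total effect it identifies the only graphs on which admissibility is possible, and it finds the exact threshold for experiments on pairs.
4. *All unbiased estimators:* Theorem 5.1 answers (c) for every design. Theorem 5.2 does the same for estimators that use only the two exposures being compared, and gives a closed form.

### *1.3. Related Work*

Godambe and Joshi (1965) prove that the estimator of Horvitz and Thompson (1952) is admissible among unbiased estimators for any sampling design, and among linear estimators when the sample size is fixed. For fixed sample size, Joshi (1965) and Sekkappan and Thompson (1975) allow all measurable competitors. The fixed-total case of our results is therefore classical. Our new admissible cases have a random total count, and no count with positive weights is fixed.

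We borrow several tools. The shrinkage argument is the one used by KA. The linear criterion in Theorem 4.1(c) is an instance of the stepwise method of LaMotte (1982). Lemma 3.1 combines the limiting Bayes method of Blyth (1951) with Joshi's idea of removing null sets by passing to affine subspaces. The estimator in Theorem 5.2 belongs to a family introduced by Basu (1971), whose admissibility was proved by Meeden and Ghosh (1983). What we add is a choice of size measures that makes it exactly unbiased, together with a converse.

KA also propose a conditional H-T estimator as an answer to (c). Its positivity assumption fails whenever one of the counts can be zero. Moreover, its admissibility proof evaluates the risk at potential outcomes that depend on the realized counts. We do not use that result.

Recent work mainly concerns minimax risk. Karwa and Airoldi (2026) view an experiment as a sample from a population of potential outcomes, as we do. Kandiros, Harshaw and Sävje (2026) use the graph of pairs of outcomes that cannot be observed together. Aronow and Lopatto (2026) prove admissibility of a centered H-T estimator among unbiased estimators for bounded outcomes. Sudijono, Dobriban and Tchetgen Tchetgen (2026) study admissible design–estimator pairs for binary outcomes without interference.

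## 2. Potential Outcomes and Average treatment effects

There are $n$ units and a random assignment $\mathbf Z$ with finite support $\Omega$. Under assignment $\mathbf z$, unit $i$ receives the treatment–exposure combination $D_i(\mathbf z)$ and reveals $Y_i(D_i(\mathbf z))$ (Aronow and Samii, 2017). Potential outcomes are fixed, unrestricted real numbers. For distinct combinations $d_1,d_0$, the estimand is

$$\theta=\frac1n\sum_{i=1}^n\{Y_i(d_1)-Y_i(d_0)\}.$$

A *cell* is a pair $j=(i,d)$ with $\pi_j=P(D_i=d)>0$, and $U$ is the set of cells. We assume positivity throughout: $U$ contains the set $T=\{1,\dots,n\}\times\{d_1,d_0\}$ of *target cells*. The other cells are *auxiliary*. An assignment reveals a set $S=S(\mathbf z)$ of $n$ cells, one for each unit. Two distinct cells *conflict* if no assignment in $\Omega$ reveals both. We write $n_d$ for the number of units at $d$.

Put $y_{(i,d_0)}=-Y_i(d_0)/n$, and $y_{(i,d)}=Y_i(d)/n$ for $d\ne d_0$. For $j\in T$, let $I_j=\mathbf 1\{j\in S\}$, $X_j=I_j-\pi_j$ and $u_j=y_j/\pi_j$. Then

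$$\theta=\sum_{j\in T}y_j=\pi\cdot u,\qquad \hat\theta_{HT}=I\cdot u,\qquad \hat\theta_{HT}-\theta=X\cdot u .$$

An *estimator* specifies a Borel function of $y_{S(\mathbf z)}$ for each $\mathbf z\in\Omega$. It is *linear* if each of these functions is linear.

**Definition 1** (Admissibility). *One estimator dominates another if its MSE is no larger for every $y\in\mathbb R^U$ and smaller for some $y$. An estimator is admissible if no estimator dominates it, and linearly admissible if no linear estimator does.*

**Remark 1.** By strict convexity of the loss, an estimator is admissible exactly when every estimator with no larger MSE coincides with it. Coordinates that enter neither the estimator nor $\theta$ may therefore be deleted when proving admissibility. Indeed, fixing their values turns any competitor into a competitor in the smaller problem.

## 3. Linear estimators and nonlinear competitors

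All our proofs of admissibility among all estimators rest on the next lemma. It holds for any finite set of coordinates and any observed subsets $S(\mathbf z)$. Proofs are in the appendices.

**Lemma 3.1.** *Let a linear estimator have error $e_{\mathbf z}\cdot y$ under assignment $\mathbf z$. Suppose there are a positive semidefinite matrix $W$, a vector $a$ and numbers $c_{\mathbf z}$ such that, for every $\mathbf z\in\Omega$ and $S=S(\mathbf z)$,*

1. *$e_{\mathbf z}\cdot a=0$;*
2. *$(We_{\mathbf z})_j=c_{\mathbf z}a_j$ for all $j\in S$;*
3. *the submatrix $W_{SS}$ is nonsingular.*

*Then the estimator is admissible.*

The lemma places no condition on the size or sign of the weights, whereas Lemma 5.1 of KA requires weights greater than one.

## 4. Admissibility of the Horvitz–Thompson estimator

### *4.1. Arbitrary designs*

**Definition 2.** *A design has a fixed weighted count if $a\cdot I=1$ almost surely for some $a\in\mathbb R^T$.*

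**Definition 3.** *A certificate for a subspace $L\subseteq\mathbb R^T$ is a symmetric matrix $W$ with two properties. Its quadratic form is nonnegative and not identically zero on $L$. Also, $X(\mathbf z)^\top Wh=0$ whenever $\mathbf z\in\Omega$ and $h\in L$ is supported on $S(\mathbf z)$.*

**Theorem 4.1.** *Consider any design and exposure mapping.*

*(a) If there is no fixed weighted count, then $(1-\epsilon)\hat\theta_{HT}$ dominates $\hat\theta_{HT}$ for some $\epsilon>0$.*

*(b) Let $W$ be a positive semidefinite matrix on $T$ with positive diagonal, whose off-diagonal entries vanish except at conflicting pairs. If*

$$\sum_{j\in T}\{W_{jj}-(W\pi)_j\}I_j \tag{1}$$

*is almost surely constant, then $\hat\theta_{HT}$ is admissible. In particular, it is admissible if there is a fixed weighted count with all weights positive.*

*(c) The estimator $\hat\theta_{HT}$ is linearly admissible if and only if there is a chain $\mathbb R^T=L_0\supsetneq\dots\supsetneq L_k=\{0\}$ in which each $L_i$, $i<k$, has a certificate $W_i$ and $L_{i+1}=\{v\in L_i:v^\top W_iv=0\}$.*

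Conflicts allow the weights in (1) to have mixed signs. This is the source of the new admissible cases below.

### *4.2. Exchangeable designs*

**Definition 4.** *A design is exchangeable for $\theta$ if the units can be partitioned into $m\ge2$ blocks, possibly singletons, with two properties. Almost surely each block is wholly at $d_1$, wholly at $d_0$, or has no unit at either. The vector of these $m$ states is exchangeable.*

Let $m_r$ be the number of blocks at $d_r$, and put $p_r=\mathbb E m_r/m$ for $r=0,1$.

**Theorem 4.2.** *Consider an exchangeable design in which $(m_1,m_0)$ is either constant or takes at least two values with both entries positive. Then $\hat\theta_{HT}$ is admissible if and only if*

$$\operatorname{Var}(m_1)\operatorname{Var}(m_0)=\operatorname{Cov}(m_1,m_0)^2 \tag{2}$$

*and*

$$\operatorname{Var}(p_0m_1+p_1m_0)\ \ge\ 4(1-p_1)(1-p_0)\operatorname{Cov}(m_1,m_0). \tag{3}$$

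*If either condition fails, a linear estimator dominates it.*

Thus two random counts must be perfectly correlated for admissibility to hold. Correlation $-1$ is sufficient. With correlation $+1$, the answer depends on the propensity scores.

### *4.3. Bernoulli and completely randomized designs*

Let $G$ be an undirected interference graph with no isolated vertex and maximum degree $\Delta$. In the binary exposure model $D_i=(z_i,e_i)$, where $e_i$ indicates that $i$ has a treated neighbor. A completely randomized design (CRD) treats $n_t$ units and leaves $n_c=n-n_t$ in control. A *leaf* is a vertex of degree one. The graph is a *corona* if the edges containing a leaf form a perfect matching. The case $\Delta=1$, an experiment on pairs, is the simplest corona.

**Theorem 4.3.** *Consider the binary exposure model.*

*(a) Under a Bernoulli design with $0<p<1$, $\hat\theta_{HT}$ is inadmissible for every contrast.*

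*(b) Under a CRD with $n\ge4(\Delta+1)$ and $\min(n_t,n_c)\ge\max(\Delta+1,4)$, the following holds.*

| Contrast | $\hat\theta_{HT}$ is admissible |
|---|---|
| $(1,1)$ vs. $(1,0)$, or $(0,1)$ vs. $(0,0)$ | always |
| $(1,0)$ vs. $(0,1)$ | never |
| $(1,0)$ vs. $(0,0)$, or $(1,1)$ vs. $(0,1)$ | if and only if $\Delta=1$ |
| $(1,1)$ vs. $(0,0)$ | only if $G$ is a corona and $n_t\ne n_c$ |

*(c) Under the assumptions of (b), the estimator of the total effect, $(1,1)$ vs. $(0,0)$, is admissible on every corona if*

$$n_tn_c<\frac{n^2(n-1)}{12n-4}. \tag{4}$$

*When $\Delta=1$, condition (4) is also necessary.*

*Every inadmissibility conclusion above holds with a linear dominating estimator.*

For large $n$, condition (4) asks that the smaller arm contain a fraction below $\tfrac12-\tfrac1{\sqrt6}\approx0.0918$ of the units. On pairs, $n_{d_1}-n_{d_0}$ is fixed and $n_{d_1}+n_{d_0}$ is random on both sides of this threshold. Knowing which counts are random therefore cannot decide admissibility.

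## 5. Admissible unbiased estimators for arbitrary designs

Join two assignments in $\Omega$ if they reveal a common cell, that is, if some unit has the same treatment–exposure combination under both. Call a connected component of this graph *blind* if none of its assignments reveals a target cell.

**Theorem 5.1.** *For any design and exposure mapping, an admissible unbiased estimator of $\theta$ exists if and only if there is no blind component. When one exists, it can be taken to be linear.*

The H-T, Hájek, ratio and conditional H-T estimators all ignore auxiliary outcomes. For estimators of this kind the condition is more restrictive.

**Theorem 5.2.** *An admissible unbiased estimator that ignores auxiliary outcomes exists if and only if $P(n_{d_1}+n_{d_0}=0)=0$. In that case, the continuous-time Markov chain on $T$ with rates*

$$q_{sr}=\mathbb E\left[\frac{(1-I_s)I_r}{n_{d_1}+n_{d_0}}\right]$$

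*is irreducible. If $x$ is its stationary distribution, then*

$$\hat\theta_x=\sum_{r\in T}I_ry_r+\frac{\sum_{s\in T}(1-I_s)x_s}{n_{d_1}+n_{d_0}}\sum_{r\in T}I_r\frac{y_r}{x_r} \tag{5}$$

*is unbiased and admissible.*

**Corollary 1.** *Suppose $D_i$ is any function of the treatments of $i$ and its neighbors in $G$. An admissible unbiased linear estimator exists under a Bernoulli design if $n>\Delta+1$, and under a CRD if $n>2\Delta+2$. In the binary exposure model:*

1. *under a Bernoulli design, every admissible unbiased estimator uses auxiliary outcomes;*
2. *under a CRD, the total effect has an admissible unbiased estimator ignoring auxiliary outcomes if and only if $G$ has no maximal independent set of size $n_t$.*

## 6. Implications for Practitioners

*Choosing an estimator:* Random exposure counts do not by themselves imply that the H-T estimator can be uniformly improved. Under complete randomization it cannot be improved for either interference effect in the first row of Theorem 4.3(b). When it can be improved, Corollary 1 shows that unbiasedness and admissibility usually remain compatible. Admissibility does not imply small MSE, however. In particular, no unbiased estimator dominates the H-T estimator (Godambe and Joshi, 1965).

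*Experiments without interference:* With two treatments and no interference, $n_{d_1}+n_{d_0}=n$. The H-T estimator is then admissible under every design with positivity. This includes the Bernoulli design, contrary to Remark 1 of KA.

## 7. Discussion

Theorems 5.1 and 5.2 settle the existence of admissible unbiased estimators for every design. For the H-T estimator, two questions remain. We do not know whether linear admissibility implies admissibility for every design, although it does in Theorem 4.2 and in every case decided by Theorem 4.3. We also have no closed-form answer for the total effect on a corona with $\Delta\ge2$ when (4) fails and $n_t\ne n_c$. Theorem 4.1(c) decides that case within the linear class.

## Appendix A: Proofs for Section 3

*Proof of Lemma 3.1.* Put $\Gamma=W+aa^\top$, and let $\mathcal U$ be its range. Give $\mathcal U$ the inner product $\langle y,y'\rangle=y^\top\Gamma^+y'$, where $\Gamma^+$ is the pseudoinverse. Let $\Pi$ be the orthogonal projection onto the complement of $a$ in this inner product, and set $Q(y,y')=\langle\Pi y,\Pi y'\rangle$.

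By condition 1, $We_{\mathbf z}=\Gamma e_{\mathbf z}$. Hence $\langle We_{\mathbf z},y\rangle=e_{\mathbf z}\cdot y$ on $\mathcal U$, and $\langle We_{\mathbf z},a\rangle=0$. The vector $v_{\mathbf z}=We_{\mathbf z}-c_{\mathbf z}a\in\mathcal U$ vanishes on $S(\mathbf z)$ by condition 2, and

$$Q(v_{\mathbf z},y)=e_{\mathbf z}\cdot y\qquad(y\in\mathcal U). \tag{6}$$

Write a competitor with no larger MSE as the given estimator minus $f_{\mathbf z}(y)$, where $f_{\mathbf z}$ depends only on $y_{S(\mathbf z)}$. Then

$$\mathbb E f_{\mathbf Z}(y)^2\le2\,\mathbb E[(e_{\mathbf Z}\cdot y)f_{\mathbf Z}(y)]\qquad\text{for all }y. \tag{7}$$

By Cauchy–Schwarz and finiteness of $\Omega$, $|f_{\mathbf z}(y)|\le C\|y\|$. By condition 3, $\mathcal U$ projects onto $\mathbb R^{S(\mathbf z)}$. It therefore suffices to show that every $f_{\mathbf z}$ vanishes on $\mathcal U$.

Suppose not. Choose an affine subspace $F\subseteq\mathcal U$ of largest dimension on which some $f_{\mathbf z}$ is not almost everywhere zero. We use Lebesgue measure on $F$, or counting measure if $F$ is a point. For every such $\mathbf z$, the vector $v_{\mathbf z}$ is parallel to $F$. Otherwise $f_{\mathbf z}$, being constant along $v_{\mathbf z}$, would be nonzero on a set of positive measure in the larger space $F+\mathbb Rv_{\mathbf z}$.

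For $t>0$, let $\rho_t(y)=\exp\{-Q(y,y)/2-t\|y\|^2/2\}$. By (6), its derivative along $v_{\mathbf z}$ is $-(e_{\mathbf z}\cdot y+t\,v_{\mathbf z}\cdot y)\rho_t$. Integrating along lines parallel to $v_{\mathbf z}$ gives

$$\int_F f_{\mathbf z}\,(e_{\mathbf z}\cdot y)\rho_t=-t\int_F f_{\mathbf z}\,(v_{\mathbf z}\cdot y)\rho_t .$$

This also holds trivially if $v_{\mathbf z}=0$ or if $f_{\mathbf z}=0$ almost everywhere on $F$, so it holds for all $\mathbf z$. Integrate (7) against $\rho_t$ and apply Cauchy–Schwarz to obtain

$$\int_F\mathbb E[f_{\mathbf Z}^2]\,\rho_t\le C't^2\int_F\|y\|^2\rho_t .$$

The form $Q$ is degenerate in at most one direction, so the last integral is $O(t^{-3/2})$. The right side thus tends to zero as $t\downarrow0$. The left side is positive and does not decrease as $t\downarrow0$, a contradiction. ∎

## Appendix B: Proofs for Section 4

### *B.1. Proof of Theorem 4.1*

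(a) If $\operatorname{Var}(I\cdot u)=0$, then $I\cdot u=\pi\cdot u$ almost surely. This constant is zero because there is no fixed weighted count. Thus the linear form $\theta$ vanishes on the kernel of the variance form, and $\theta^2\le\kappa\operatorname{Var}(\hat\theta_{HT})$ for some constant $\kappa>0$. With $\epsilon=1/(1+\kappa)$,

$$\operatorname{MSE}\{(1-\epsilon)\hat\theta_{HT}\}\le\{(1-\epsilon)^2+\epsilon^2\kappa\}\operatorname{Var}(\hat\theta_{HT})=\frac{\kappa}{1+\kappa}\operatorname{Var}(\hat\theta_{HT}).$$

The variance is not identically zero, since $0<\pi_j<1$ on $T$.

(b) Delete the auxiliary cells by Remark 1. Apply Lemma 3.1 in the coordinates $u$, with $e_{\mathbf z}=X(\mathbf z)$, $a_j=W_{jj}-(W\pi)_j$ and $c_{\mathbf z}=1$. Constancy of (1) gives $X\cdot a=0$. For a revealed cell $j$ we have $(WI)_j=W_{jj}$, so $(WX)_j=a_j$. The submatrix of $W$ on the revealed cells is diagonal with positive entries. For a fixed weighted count with positive weights $a_j$, take $W=\operatorname{diag}\{a_j/(1-\pi_j)\}$.

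(c) A linear competitor with no larger MSE has zero error when $u=0$, so it gives no weight to auxiliary cells. Write it as $\hat\theta_{HT}-f_{\mathbf z}\cdot u$, with $f_{\mathbf z}\in\mathbb R^T$ supported on $S(\mathbf z)$. The reduction in MSE is the quadratic form with matrix

$$M(f)-\mathbb E[ff^\top],\qquad M(f)=\mathbb E[Xf^\top+fX^\top].$$

Suppose this matrix is positive semidefinite and $f\ne0$. Let $L$ be the span of the $f_{\mathbf z}$. Since $M(f)\succeq\mathbb E[ff^\top]$ and $v^\top M(f)v=0$ for $v\perp L$, the matrix $M(f)$ is positive semidefinite with range $L$. Given a chain, take the last $i$ with $L\subseteq L_i$. The form $W_i$ is nonnegative and nonzero on $L$, so $\operatorname{tr}\{W_iM(f)\}>0$. But this trace equals $2\mathbb E[X^\top W_if]=0$. Hence a chain implies linear admissibility.

If there is no chain, some nonzero subspace $L$ has no certificate. Let $\mathcal M$ be the linear space of matrices $M(f)$ with each $f_{\mathbf z}\in L$ supported on $S(\mathbf z)$. Let $\mathcal C$ be the set of positive semidefinite matrices with range $L$, which is convex and relatively open. A subspace disjoint from such a set lies in a hyperplane that has the set strictly on one side (Rockafellar, 1970, Theorem 11.2). The normal of that hyperplane would be a certificate for $L$. So some $M(f)\in\mathcal M$ lies in $\mathcal C$, and $\epsilon f$ gives a dominating estimator for small $\epsilon>0$. ∎

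### *B.2. Proof of Theorem 4.2*

Let $I_{kr}$ indicate that block $k$ is at $d_r$, and let $u_{kr}$ be the sum of $u_{(i,d_r)}$ over that block. Deviations from block means enter neither $\theta$ nor $\hat\theta_{HT}$. By Remark 1 we may treat each block as one unit.

If there is a fixed weighted count, averaging it over permutations of the blocks gives $a_1m_1+a_0m_0=1$, which implies (2). So Theorem 4.1(a) applies when (2) fails. If both counts are constant, then (2) and (3) hold and Theorem 4.1(b) applies.

In the remaining case, $m_r=mp_r+\xi g_r$, where $g=(g_1,g_0)\ne0$, $\mathbb E\xi=0$ and $\operatorname{Var}\xi>0$. Put $p=(p_1,p_0)$ and

$$B=\begin{pmatrix}g_1(1-p_1)&-\tfrac12(g_1p_0+g_0p_1)\\-\tfrac12(g_1p_0+g_0p_1)&g_0(1-p_0)\end{pmatrix}. \tag{8}$$

Condition (3) is equivalent to $\det B\le0$.

*Case 1: $\det B\le0$.* We find a positive semidefinite $2\times2$ matrix $W_0$ with positive diagonal and $\operatorname{tr}(W_0B)=0$. If $\det B<0$, take $W_0=(B^2)^{-1/2}$. If $\det B=0$, the off-diagonal entry of $B$ is nonzero, because otherwise $g_1g_0=0=g_1p_0+g_0p_1$ would force $g=0$. A nonzero null vector $w$ of $B$ then has two nonzero entries, and we take $W_0=ww^\top$.

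Let $W$ be block diagonal with $m$ copies of $W_0$. This is allowed because the two cells of a block conflict. The weights in (1) are $a_r=(W_0)_{rr}-(W_0p)_r$, and direct calculation gives $a\cdot g=\operatorname{tr}(W_0B)=0$. Thus (1) is constant and $\hat\theta_{HT}$ is admissible.

*Case 2: $\det B>0$.* Here $g_1g_0>0$. Changing the signs of $g$ and $\xi$ if needed, we may assume $B$ is positive definite. Choose $\eta>0$ so small that $B-\eta gg^\top/m$ is positive definite. By the support assumption there is a function $\phi=\phi(\xi)$, zero unless $m_1m_0>0$, with $\mathbb E\phi=1$ and $\mathbb E[\xi\phi]=\eta$. Define

$$f=\phi\sum_{r}\frac{g_r}{m_r}\sum_kI_{kr}u_{kr},$$

with $f=0$ when $\phi=0$.

Write $u_{kr}=\mu_r+v_{kr}$ with $\sum_kv_{kr}=0$, and put $V_r=\sum_kI_{kr}v_{kr}$. Then

$$\hat\theta_{HT}-\theta=\xi\,g\cdot\mu+V_1+V_0,\qquad f=\phi\Big(g\cdot\mu+\sum_r\frac{g_rV_r}{m_r}\Big).$$

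Given $\xi$, the block states are arranged uniformly at random. Hence

$$\mathbb E[V_r\mid\xi]=0,\qquad \mathbb E[V_rV_s\mid\xi]=\frac{m_r(m\mathbf 1\{r=s\}-m_s)}{m(m-1)}\sum_kv_{kr}v_{ks}.$$

Using $\mathbb E[\phi m_s]=mp_s+\eta g_s$ and writing $v_k=(v_{k1},v_{k0})$, we get

$$\mathbb E[(\hat\theta_{HT}-\theta)f]=\eta(g\cdot\mu)^2+\frac1{m-1}\sum_kv_k^\top\Big(B-\frac\eta m gg^\top\Big)v_k .$$

This form is positive definite in $(g\cdot\mu,v)$, and $\mathbb Ef^2$ is a quadratic form in the same variables. Therefore $\hat\theta_{HT}-\epsilon f$ dominates $\hat\theta_{HT}$ for small $\epsilon>0$. ∎

### *B.3. Proof of Theorem 4.3*

*Part (a).* For each contrast, some $\mathbf z\in\{0,1\}^n$ reveals no target cell. If $(1,1)$ is not in the contrast, treat everyone. If $(0,0)$ is not in the contrast, treat no one. For the total effect, treat a maximal independent set. A Bernoulli design gives these assignments positive probability, so Theorem 4.1(a) applies.

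*Part (b).* Let $N_i$ be the set of neighbors of $i$, and $N_i^+=N_i\cup\{i\}$. Put $\bar z_i=1-z_i$ and $\bar z_H=\prod_{i\in H}\bar z_i$. The indicators that unit $i$ is at $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ are, respectively,

$$\bar z_{N_i^+},\qquad \bar z_{N_i}-\bar z_{N_i^+},\qquad \bar z_i-\bar z_{N_i^+},\qquad 1-\bar z_i-\bar z_{N_i}+\bar z_{N_i^+}. \tag{9}$$

**Lemma B.1.** *Under the assumptions of (b), let $\Phi$ be a linear combination of the polynomials (9) that is constant on the support of the CRD. Then $\Phi=\alpha+\lambda\sum_i\bar z_i$ as a polynomial.*

*Proof.* Suppose $\Phi$ has degree $k\ge2$, so $k\le\Delta+1$. Let $\mathcal H$ be the family of $k$-sets whose monomials have nonzero coefficients. Each vertex $i$ supplies at most one of these sets, either $N_i$ or $N_i^+$. Thus $|\mathcal H|\le n$, and each vertex lies in at most $\Delta+1$ members.

Fix $H=\{i_1,\dots,i_k\}\in\mathcal H$, and choose distinct $j_1,\dots,j_k$ outside $H$ uniformly at random. Another member $H'$ with $|H'\setminus H|=r$ meets every pair $\{i_l,j_l\}$ with probability $1/\binom{n-k}{r}$. At most $k\Delta/(k-1)\le2\Delta$ members have $r=1$. The expected number of other members meeting every pair is therefore at most

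$$\frac{2\Delta}{n-k}+\frac{2n}{(n-k)(n-k-1)}<\frac{2\Delta+4}{3\Delta+3}\le1 .$$

Here we used $n-k\ge3(\Delta+1)$ and $n-k-1>n/2$. Fix pairs for which there is no such member.

Since $k\le\min(n_t,n_c)$, we can fix an assignment outside the pairs with $n_c-k$ controls. Sum $\Phi$ over the $2^k$ ways of choosing one control from each pair, with a factor $-1$ for each $j_l$ chosen. Every monomial that misses a pair cancels, so the sum is the coefficient of $\bar z_H$. It is also zero, because $\Phi$ is constant on these assignments. This contradiction shows that $\Phi$ has degree at most one. Swapping a treated unit with a control shows that its linear coefficients are equal. ∎

For the first row of the table, $n_{d_1}+n_{d_0}$ equals $n_t$ or $n_c$. The same holds for the third row when $\Delta=1$. Theorem 4.1(b) gives admissibility in these cases.

For the necessary conditions, Theorem 4.1(a) lets us assume a fixed weighted count $\Phi=a\cdot I$. Apply Lemma B.1. By the proof of (a), $\Phi$ vanishes somewhere on $\{0,1\}^n$, so $\lambda\ne0$. We now compare coefficients. Note that $|N_i^+|\ge2$. Also $N_i^+\ne N_j$ for all $i,j$, since equality would give $i\in N_j$ and then $j\in N_j$.

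*$(1,0)$ vs. $(0,1)$.* Here $\Phi$ vanishes when everyone is treated and when no one is. This forces $\lambda=0$, a contradiction.

*$(1,0)$ vs. $(0,0)$.* Each of the $n$ singletons must be some $N_i$. Hence every vertex is a leaf.

*$(1,1)$ vs. $(0,1)$.* Write $\Phi=\sum_ib_i(1-\bar z_{N_i})+\sum_ic_i(\bar z_i-\bar z_{N_i^+})$. The $c_i$ sum to zero over each class of vertices with the same $N_i^+$, and $c_i=\lambda$ if $i$ has no leaf neighbor. So every component of $G$ contains a leaf. In a component with at least three vertices, a leaf is alone in its class and has no leaf neighbor, which is impossible. Thus $\Delta=1$.

*$(1,1)$ vs. $(0,0)$.* Write $\Phi=\sum_ib_i(\bar z_i+\bar z_{N_i}-1)+\sum_ic_i\bar z_{N_i^+}$. Then

$$\sum_{j:N_j=N_i}b_j=0\quad\text{for every non-leaf }i,\qquad b_i+\sum_{\text{leaves }l\in N_i}b_l=\lambda\quad\text{for every }i .$$

If a non-leaf $i$ had no leaf neighbor, every term of the first sum would equal $\lambda$. So it has one. It is then the only vertex with neighborhood $N_i$, and $b_i=0$. Each of its leaf neighbors has $b_l=\lambda$, so there is exactly one. Hence $G$ is a corona.

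In a corona, write the edges containing a leaf as $\{l_k,v_k\}$, $k=1,\dots,n/2$, with $l_k$ a leaf. The $l_k$ form a maximal independent set. If $n_t=n_c$, the CRD can treat exactly this set, and then no weighted count is fixed.

*Part (c).* The leaf $l_k$ is at $(1,1)$ when both ends of its edge are treated, and at $(0,0)$ when neither is. Let $m_1,m_0$ count these edges. Then $m_1-m_0=n_t-n/2$, and

$$p_1=\frac{n_t(n_t-1)}{n(n-1)},\qquad p_0=\frac{n_c(n_c-1)}{n(n-1)} .$$

With $g=(1,1)$ in (8),

$$-4\det B=(p_1-p_0)^2-4(1-p_1-p_0)=1-\frac{(12n-4)\,n_tn_c}{n^2(n-1)} .$$

This is never zero, since $3n-1$ is coprime to $n$ and exceeds $n-1$. When $\Delta=1$, the design is exchangeable with the edges as blocks, and $\min(m_1,m_0)$ takes the values $1$ and $2$. Theorem 4.2 then shows that (4) is necessary and sufficient.

For a general corona satisfying (4), place the positive definite block $W_0=(B^2)^{-1/2}$ on the two target cells of each $l_k$, and zeros elsewhere. As in Case 1 above, (1) is constant. It remains to make the whole diagonal positive.

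Each target cell $j$ of $v_k$ conflicts with the cell $j'$ of $l_k$ in the opposite condition. For every such pair, add $\epsilon$ to $W_{jj'}$ and $W_{j'j}$, add $\epsilon\pi_{j'}/(1-\pi_j)$ to $W_{jj}$, and add $\epsilon\pi_j/(1-\pi_{j'})$ to $W_{j'j'}$. The weights in (1) do not change. The block on the cells of the $v_k$ is $\epsilon$ times a positive diagonal matrix, and its Schur complement is $\operatorname{diag}(W_0,\dots,W_0)+O(\epsilon)$. So $W$ is positive definite for small $\epsilon>0$, and Theorem 4.1(b) applies. ∎

## Appendix C: Proofs for Section 5

### *C.1. Necessity in Theorems 5.1 and 5.2*

Let $\delta$ be unbiased. Suppose $\mathcal B\subset\Omega$ has probability $q\in(0,1)$ and that $b=\mathbb E[\delta\mathbf 1_{\mathcal B}]$ does not depend on $y$. Keep $\delta$ on $\mathcal B$, and replace it by $(1-q)\delta+b$ elsewhere. Conditional on $\mathcal B^c$, this changes the mean from $(\theta-b)/(1-q)$ to $\theta$ and multiplies the variance by $(1-q)^2$. The MSE falls by at least $(q\theta-b)^2/(1-q)$, so $\delta$ is inadmissible.

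For Theorem 5.1, let $\mathcal B$ be a blind component. Then $\mathbb E[\delta\mathbf 1_{\mathcal B}]$ depends only on cells revealed on $\mathcal B$. It also equals $\theta-\mathbb E[\delta\mathbf 1_{\mathcal B^c}]$, which depends on none of those cells. Hence it is constant.

For Theorem 5.2, let $\mathcal B=\{n_{d_1}+n_{d_0}=0\}$. On this event an estimator that ignores auxiliary outcomes does not depend on $y$. In both cases $q<1$ by positivity. ∎

### *C.2. Sufficiency in Theorem 5.2*

We set up the chain in a form that also serves for Theorem 5.1. Let $C_r$, $r\in T$, be disjoint sets of cells with $r\in C_r$, called *clusters*. Define

$$\Omega_r=\{\mathbf z\in\Omega:S(\mathbf z)\cap C_r\ne\emptyset\},\qquad \bar S=\{r\in T:\mathbf Z\in\Omega_r\}.$$

Draw an arrow $s\to r$ if $\Omega_r\not\subseteq\Omega_s$.

For singleton clusters this digraph is strongly connected. To see this, let $s'$ be the other target cell of the unit of $s$. The sets $\Omega_s,\Omega_{s'}$ are nonempty and disjoint. Thus $s\to s'$, and every other $r$ receives an arrow from $s$ or from $s'$.

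Whenever $\bar S$ is almost surely nonempty, define, for $x\in\mathbb R^T$,

$$q_{sr}=\mathbb E\frac{\mathbf 1\{s\notin\bar S,\ r\in\bar S\}}{|\bar S|},\qquad c(x)=\frac{\sum_{s\notin\bar S}x_s}{|\bar S|}.$$

Then $q_{sr}>0$ exactly when $s\to r$, and $\sum_sq_{rs}=P(r\notin\bar S)$. Consequently

$$(\mathcal Lx)_r:=\mathbb E\big[\mathbf 1\{r\in\bar S\}\{x_r+c(x)\}\big]-x_r=\sum_sx_sq_{sr}-x_r\sum_sq_{rs}. \tag{10}$$

If the digraph is strongly connected, the kernel of $\mathcal L$ is spanned by the strictly positive stationary distribution of the chain.

For Theorem 5.2, take singleton clusters, delete the auxiliary cells, and let $x$ be stationary. In the coordinates $y_r/x_r$, the estimand has coefficient vector $x$, and (5) has weights $w_r=I_r\{x_r+c(x)\}$. By (10), $\mathbb Ew=x$, which is unbiasedness. The error vector $w-x$ sums to zero and equals $c(x)$ on every revealed cell. Lemma 3.1 applies with $W$ the identity and $a=\mathbf 1$. ∎

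### *C.3. Sufficiency in Theorem 5.1*

We first attach each auxiliary cell to a target cell, so that every assignment meets a cluster. We then move weight within clusters until each auxiliary cell has expected weight zero. Call two distinct cells *adjacent* if they do not conflict.

**Lemma C.1.** *If there is no blind component, $U$ can be partitioned into connected clusters whose digraph is strongly connected.*

*Proof.* Start from singletons and add one auxiliary cell at a time, keeping the digraph strongly connected. Since no component is blind, every cell has a path to $T$. So, while unassigned cells remain, one of them, say $j$, is adjacent to an assigned cell. Put

$$J=\{\mathbf z\in\Omega:j\in S(\mathbf z)\},\qquad T_j=\{r\in T:\Omega_r\cap J\ne\emptyset\},\qquad \Omega'_r=\Omega_r\setminus J .$$

The set $T_j$ is nonempty. Choose $r_0\in T_j$ with $\Omega'_{r_0}$ minimal under inclusion, and let

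$$A=\{s\in T:\Omega'_s\not\subseteq\Omega'_{r_0}\}.$$

We claim that $A\ne\emptyset$. Otherwise $\Omega'_s=\Omega'_{r_0}$ for $s\in T_j$, and $\Omega_s\subseteq\Omega'_{r_0}$ for $s\notin T_j$. No arrow then leaves $T_j$, so $T_j=T$ and all the sets $\Omega'_s$ coincide. An assignment revealing a target cell of the unit of $j$ lies outside $J$. It therefore belongs to one of these sets, and hence to all of them. It would meet $2n$ disjoint clusters while revealing only $n$ cells. This proves the claim.

The set $T_j\setminus A$ contains $r_0$. Choose $r$ in this set at greatest directed distance from $A$, and add $j$ to $C_r$. The cluster stays connected, and only arrows leaving $r$ can be lost.

By minimality $\Omega'_r=\Omega'_{r_0}$, so after the addition $r\to s$ holds exactly when $s\in A$. A lost arrow $r\to s$ has $s\in T_j\setminus A$, because $s\notin T_j\cup A$ would give $\Omega_s\subseteq\Omega_r$ already. By the choice of $r$, a shortest path from $A$ to $s$ in the old digraph avoids $r$, and so it survives. Thus every lost arrow can be replaced by a path through $A$. ∎

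Fix this partition. Now $1\le|\bar S|\le n<|T|$ for every assignment. If $x^0$ is the stationary distribution in (10), it follows that $c(x^0)>0$ for every assignment.

Let $x\in\mathbb R^U$ be supported on $T$ with $\sum_rx_r=1$, and let $\lambda\in\mathbb R^U$ be supported on $U\setminus T$. Let $K_{jl}$ be $1$ if $j,l$ lie in the same cluster and $0$ otherwise. Put

$$W=K+\epsilon\,\mathrm{Id},\qquad a=\mathbf 1+\epsilon\lambda .$$

For each assignment define weights $w$ as follows. Set $w_j=0$ off $S$. For $j\in S\cap C_r$, with $k=|S\cap C_r|$, set

$$w_j=\frac{x_r+c}{k+\epsilon}+(x_j+c\lambda_j)-\frac1{k+\epsilon}\sum_{l\in S\cap C_r}(x_l+c\lambda_l). \tag{11}$$

The scalar $c=c_{\mathbf z}$ is determined by $w\cdot a=1$, an affine equation in $c$. At $\epsilon=0$ this equation reads $\sum_{r\in\bar S}(x_r+c)=1$, with unique solution $c=c(x)$. Hence $c$ and $w$ are smooth functions of $(x,\lambda,\epsilon)$ near any point with $\epsilon=0$.

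From (11), $\sum_{l\in S\cap C_r}w_l+\epsilon w_j=x_r+c+\epsilon(x_j+c\lambda_j)$. Together with $x\cdot a=1$, this gives

$$\{W(w-x)\}_j=c\,a_j\quad(j\in S),\qquad (w-x)\cdot a=0 . \tag{12}$$

It remains to solve $\Psi(x,\lambda,\epsilon):=\mathbb Ew-x=0$ with $\epsilon>0$. Fix $r_*\in T$, and consider the $|U|-1$ equations

$$\sum_{j\in C_r}\Psi_j=0\quad(r\ne r_*),\qquad \Psi_j=0\quad(j\notin T), \tag{13}$$

in the $|U|-1$ free coordinates of $(x,\lambda)$.

At $\epsilon=0$, the first group is $(\mathcal Lx)_r=0$ for $r\ne r_*$. It does not involve $\lambda$ and is solved by $x^0$. Its derivative is invertible on $\{\sum_rx_r=0\}$, because the coordinates of $\mathcal Lx$ sum to zero and $\ker\mathcal L=\mathbb Rx^0$.

At $\epsilon=0$ and $x=x^0$, the second group is affine in $\lambda$. For $j\in C_r$, its linear part is

$$\sum_{l\in C_r}\mathbb E\left[\frac{\mathbf 1\{j,l\in S\}\,c(x^0)}{|S\cap C_r|}\right](\lambda_j-\lambda_l),$$

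where the integrand is zero when the indicator vanishes. This is a graph Laplacian with positive weight on every adjacent pair within a cluster. Each cluster is connected, and $\lambda$ vanishes at its target cell. The restriction of the Laplacian to auxiliary coordinates is therefore positive definite. So the second group has a unique solution $\lambda^0$ and an invertible derivative in $\lambda$.

The Jacobian of (13) at $(x^0,\lambda^0,0)$ is thus block triangular and invertible. By the implicit function theorem, (13) has a solution for small $\epsilon>0$, with $x_r>0$ for all $r\in T$. At this solution every coordinate of $\Psi$ other than $\Psi_{r_*}$ is zero. Since $a\cdot\Psi=0$ and $a_{r_*}=1$, that coordinate is zero too.

Finally, put $\tilde y_r=y_r/x_r$ on $T$ and $\tilde y_j=y_j$ elsewhere. Then $\theta=x\cdot\tilde y$, and the linear estimator $w\cdot\tilde y$ is unbiased. The matrix $W$ is positive definite, so (12) and Lemma 3.1 show that the estimator is admissible. ∎

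### *C.4. Proof of Corollary 1*

Changing one treatment alters $D_i$ for at most $\Delta+1$ units, and swapping two treatments alters it for at most $2\Delta+2$. Under the stated bounds, assignments related by such a move reveal a common cell. So $\Omega$ is connected, and by positivity it is not blind. Theorem 5.1 gives existence.

Statement 1 follows from Theorem 5.2 and the assignments exhibited in the proof of Theorem 4.3(a). For statement 2, no unit is at $(1,1)$ or $(0,0)$ exactly when the treated set is independent and every control has a treated neighbor. This says that the treated set is a maximal independent set, and Theorem 5.2 applies. ∎
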